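# Convergence rate of quadratic lattice-free cuts for a convex quadratic inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Modaresi and Vielma observed that aggregation generates cuts from any lattice-free set described by one quadratic inequality. In this paper we determine how many rounds of such cuts are needed to close a fixed fraction of the integrality gap. We consider a set defined by one convex quadratic inequality in $n$ integer and any number of continuous variables. We assume that it contains a mixed integer point and that the linear objective has a non-empty bounded set of continuous minimizers. We show that $k$ rounds leave at most a fraction $2^{11-k}\log_2(2n)$ of the gap, for arbitrary real data. We also show that the resulting $O(\log\log n)$ bound is tight. On the same example, cuts from lattice-free polyhedra with at most $m$ facets need $\Omega(\sqrt{n/\log m})$ rounds. Finally, we show that quadratic cuts yield the mixed integer hull of every ellipsoid in finitely many rounds.

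**Keywords** Quadratic inequality, Lattice-free set, Cutting plane rank, Mixed integer hull

## 1 Introduction

A standard measure of the strength of a family of cutting planes is the number of rounds it needs to reach, or to approximate, the mixed integer hull. Schrijver [19] shows that finitely many rounds of Chvátal-Gomory cuts suffice for compact convex sets in the pure integer case. Eisenbrand and Schulz [12] bound this number by $O(n^2\log n)$ for polytopes in the unit cube. With continuous variables, split cuts converge for rational polytopes [10, 18], but possibly only in the limit [7]. Averkov et al. [1] show that, in a single round, lattice-free sets with at most $2^{n-1}$ facets do not approximate corner polyhedra within any constant factor.

Curved lattice-free sets go back to Balas [2], who derives cuts from the ball circumscribed about a unit cube. Erdahl [13] studies the cone of quadratics that are non-negative on a lattice. Burer and Letchford [5] and Wei et al. [20] study the associated lifted convex hulls. Buchheim et al. [3] use lattice-free ellipsoids to bound convex quadratic integer programs. The first Chvátal-Gomory and split closures of an ellipsoid are described in [11, 9], and Modaresi et al. [16] give formulas for several of its nonlinear intersection cuts. Finally, Modaresi and Vielma [17] note that the aggregation technique of Yıldıran [21] yields cuts for a quadratic set from every lattice-free set described by one quadratic inequality. Burer and Kılınç-Karzan [4] obtain related convex hull results. These works explain how to construct a cut. To our knowledge, no convergence rate specific to this family has been established.

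In this paper we establish such a rate for sets defined by one convex quadratic inequality with $n$ integer variables. We assume that the mixed integer problem is feasible and that its continuous relaxation has a non-empty bounded optimal set. We show that

$$\log_2\log_2(2n)+\log_2(1/\varepsilon)+11$$

rounds, rounded up, leave at most a fraction $\varepsilon$ of the integrality gap (Theorem 2). The bound does not depend on the coefficients, which may be irrational, or on the number of continuous variables. For ellipsoids we also show that the mixed integer hull is reached exactly, with an explicit bound on the number of rounds (Theorem 3).

We complement these results with lower bounds. We give an ellipsoid for which $\frac12\log_2\log_2 n-3$ rounds close less than one percent of the gap (Theorem 4). The worst-case number of rounds needed to close half of the gap is therefore $\Theta(\log\log n)$. For the same ellipsoid, all lattice-free polyhedra with at most $m$ facets together need $\Omega(\sqrt{n/\log m})$ rounds (Theorem 5).

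Section 2 fixes the notation and states the existing results that we use. Section 3 proves the upper bounds. Section 4 proves the lower bounds and discusses the scope of the results.

## 2 Notation, preliminaries, and existing results

We let $X:=\mathbb Z^n\times\mathbb R^d$ with $n\ge1$ and $d\ge0$. We write $e^i$ for a unit coordinate vector and $\mathbf 1$ for the all-ones vector. The convex hull and closed convex hull of $S$ are $\operatorname{conv}(S)$ and $\overline{\operatorname{conv}}(S)$. A *quadratic* is a polynomial of degree at most two. We identify a quadratic form $Q(v)$ with its symmetric matrix and with its bilinear form $Q(v,w)$.

### 2.1 Preliminaries

**Definition 1** A quadratic $q$ is *valid* if $q\ge0$ on $X$, that is, if $\{q<0\}$ contains no mixed integer point.

**Definition 2** The *quadratic closure* of a closed convex set $S\subseteq\mathbb R^{n+d}$ is

$$\mathcal Q(S):=\bigcap_{q\text{ valid}}\overline{\operatorname{conv}}\big(S\cap\{q\ge0\}\big).$$

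We let $\mathcal Q^0(S):=S$ and $\mathcal Q^{k+1}(S):=\mathcal Q(\mathcal Q^k(S))$, and we call each application of $\mathcal Q$ a *round*.

This is the usual closure with respect to a family of lattice-free sets [8, 10]. When $S$ is defined by a quadratic inequality, each set in the intersection is the closed convex hull of two quadratic inequalities, as studied in [17].

The operator $\mathcal Q$ is monotone and satisfies $S\cap X\subseteq\mathcal Q(S)\subseteq S$. It commutes with affine bijections that preserve $X$. It includes all split cuts, since $\pi(\pi-1)$ is valid for every affine function $\pi$ that is integer on $X$.

The *random rounding* of a point $y$ is the random point of $X$ with mean $y$ obtained by independently rounding each of the first $n$ coordinates up or down.

**Lemma 1** *If $q$ is valid and has quadratic part $Q$, then $Q\succeq0$ and $q\ge-\operatorname{tr}(Q)/4$ on $\mathbb R^{n+d}$.*

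*Proof* For $v\in X$ we have $Q(v)=\lim_{j\to\infty}q(jv)/j^2\ge0$. Homogeneity and continuity give $Q\succeq0$. If $Z$ is the random rounding of $y$, then $0\le\mathbb E\,q(Z)\le q(y)+\operatorname{tr}(Q)/4$. □

### 2.2 Existing results

We use the following transference theorem of Håstad [14].

**Theorem 1** *Let $L$ be a lattice of full rank in an $n$-dimensional Euclidean space, and let $L^*$ be its dual lattice. For every point $\varphi$ there is $v\in L^*\setminus\{0\}$ such that*

$$\operatorname{dist}(\langle\varphi,v\rangle,\mathbb Z)\ge\frac{\|v\|\operatorname{dist}(\varphi,L)}{6n^2+1}.$$

We need a version with continuous variables. Let $X^*$ be the set of linear functions that are integer on $X$.

**Lemma 2** *Let $\|\cdot\|$ be any Euclidean norm on $\mathbb R^{n+d}$, and measure linear functions in the dual norm. For every linear function $\varphi$ there is $v\in X\setminus\{0\}$ such that*

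$$\operatorname{dist}(\varphi(v),\mathbb Z)\ge\frac{\|v\|\operatorname{dist}(\varphi,X^*)}{10n^2}.$$

*Proof* Identify linear functions with vectors through the inner product, and let $Y:=\{0\}\times\mathbb R^d$. The orthogonal projection of $X$ onto $Y^\perp$ is a lattice contained in $X$, and its dual lattice is $X^*$. Write $\varphi=\varphi_1+\varphi_2$ with $\varphi_1\in Y^\perp$ and $\varphi_2\in Y$.

One of $\operatorname{dist}(\varphi_1,X^*)$ and $\|\varphi_2\|$ is at least $\operatorname{dist}(\varphi,X^*)/\sqrt2$. In the first case apply Theorem 1 in $Y^\perp$ and use $\sqrt2(6n^2+1)\le10n^2$. Otherwise take a small positive multiple of $\varphi_2$ as $v$. □

We also use Hoeffding's inequality [15]. If $Z$ is the random rounding of $y$, $\|a\|_2=1$ and $\gamma>0$, then

$$\mathbb P\big(a^T(Z-y)\ge\gamma\big)\le\exp(-2\gamma^2).\tag{1}$$

## 3 Upper bounds on the number of rounds

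We study sets of the form

$$K:=\{y\in\mathbb R^{n+d}\,:\,g(y)\le0\},\tag{2}$$

where $g$ is a convex quadratic. For an objective vector $c$, we let

$$z_I:=\min\{c^Ty: y\in K\cap X\}\quad\text{and}\quad z_k:=\min\{c^Ty:y\in\mathcal Q^k(K)\}.$$

**Theorem 2** *Let $K$ be as in (2). Assume that $K\cap X\neq\emptyset$ and that the set of minimizers of $c^Ty$ over $K$ is non-empty and bounded. Then for every $k\ge0$,*

$$z_I-z_k\le\frac{2^{11}\log_2(2n)}{2^k}\,(z_I-z_0).$$

The assumptions make the level sets of the objective in $K$ compact, so all the minima are attained. They also imply that $K$ contains no line.

The proof tracks how deep inside $K$ a surviving point with objective value below $z_I$ must lie. Section 3.1 shows that two rounds force a relative depth that is inverse polynomial in $n$, however close the points of $X\setminus K$ are to $K$. Section 3.2 shows that each later round essentially takes the square root of this depth, or doubles it.

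### 3.1 The first two rounds

Let $\rho:=(4\cdot10^5\,n^4)^{-1}$.

**Proposition 1** *Let $x\in\mathbb R^{n+d}$ and let $K=\{g\le0\}$, where*

$$g(x+v)=Q(v)-2a(v)-\mu.$$

*Here $Q\succeq0$, $a$ is linear, $Q+a^2$ is positive definite, and $\mu\ge0$. Assume that $a(y-x)\ge1$ for all $y\in K\cap X$. If $x\in\mathcal Q^2(K)$, then $\mu\ge\rho^2$.*

*Proof* Assume $\mu<\rho^2$. We use the Euclidean norm given by $\|v\|^2:=Q(v)+a(v)^2$. Set

$$\kappa:=\frac1{200n^2}\quad\text{and}\quad\Delta:=\kappa^2,$$

so that $\rho=\Delta/10$. Every $x+v\in K$ satisfies

$$a(v)\ge-\mu/2\quad\text{and}\quad\|v\|^2\le a(v)^2+2a(v)+\mu.\tag{3}$$

*Step 1: there is $z\in X$ with $\|z-x\|<\rho$.* Otherwise $\|y-x\|^2-\rho^2$ is valid. By (3), every $x+v\in K$ with $\|v\|\ge\rho$ satisfies

$$a(v)\ge\sqrt{1+\rho^2-\mu}-1>0.$$

This linear inequality then holds on $\mathcal Q(K)$, but it fails at $x$.

*Step 2: there is a split that is nearly parallel to $a$.* We first claim that no $v\in X$ satisfies

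$$0<\|v\|\le\kappa\quad\text{and}\quad|a(v)|\ge\kappa\|v\|.\tag{4}$$

Suppose one does. After replacing it by an integer multiple, we have $\kappa/2\le\|v\|\le\kappa$ and $a(v)\ge\kappa\|v\|$. Then

$$g(z+v)\le(\rho+\|v\|)^2-2\kappa\|v\|+2\rho\le-\tfrac34\kappa^2+3\rho<0.$$

Hence $z+v\in K\cap X$, although $a(z+v-x)\le\rho+\kappa<1$. This proves the claim.

Now suppose that $\operatorname{dist}(a/\Delta,X^*)\ge1/(20\Delta)$. Lemma 2 gives a non-zero $v\in X$ with $\operatorname{dist}(a(v)/\Delta,\mathbb Z)\ge\|v\|/\kappa$. The left side is at most $1/2$ and at most $|a(v)|/\Delta$, so $v$ satisfies (4), which is impossible. Therefore there is $p\in\Delta X^*$ such that

$$|p(v)-a(v)|\le\|v\|/20\quad\text{for all }v.\tag{5}$$

Let $t(y):=p(y-z)$. Then $t(X)\subseteq\Delta\mathbb Z$ and $|t(x)|\le\Delta/4$.

*Step 3: removing a slab.* Let $t_0\in[-\Delta,0]$ and $I:=(t_0,t_0+\Delta)$. We claim that every $y\in\overline{\operatorname{conv}}(K\cap\{t\notin I\})$ with $t(y)\in I$ satisfies

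$$-g(y)\ge4\,(t(y)-t_0)(t_0+\Delta-t(y)).\tag{6}$$

By continuity, it suffices to consider $y$ in the convex hull itself. Then $y=(1-\theta)y_0+\theta y_1$ with $\theta\in(0,1)$, $y_0,y_1\in K$, $t(y_0)=t_0$ and $t(y_1)=t_0+\Delta$. Let

$$v:=y-x,\qquad w:=y_1-y_0,\qquad\omega:=\frac{-g(y)}{\theta(1-\theta)}.$$

Inequality (6) says that $\omega\ge4\Delta^2$.

We have $|p(v)|\le2\Delta$ and $\|v\|\le\sqrt{Q(v)}+|a(v)|$. So (5) gives $|a(v)|\le(40\Delta+\sqrt{Q(v)})/19$. Since $y\in K$,

$$Q(v)\le2a(v)+\mu\le\tfrac2{19}\sqrt{Q(v)}+10^{-3},$$

and hence $\sqrt{Q(v)}\le1/5$.

Let $\gamma:=2Q(v,w)-2a(w)$ be the derivative of $g$ at $y$ along $w$. The conditions $y_0,y_1\in K$ read

$$g(y)-\theta\gamma+\theta^2Q(w)\le0,\qquad g(y)+(1-\theta)\gamma+(1-\theta)^2Q(w)\le0.$$

They imply $|\gamma|\le\omega$. Their combination with weights $1-\theta$ and $\theta$ gives $Q(w)\le\omega$.

If $\omega<4\Delta^2$, then $\sqrt{Q(w)}\le2\Delta$ and

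$$|a(w)|\le|Q(v,w)|+\omega/2\le\tfrac25\Delta+2\Delta^2\le\Delta/2.$$

Thus $\|w\|\le5\Delta/2$, and (5) gives $\Delta=p(w)\le5\Delta/8$. This contradiction proves (6).

*Step 4: the two rounds.* The quadratics $t(t-\Delta)$ and $t(t+\Delta)$ are valid. Applying (6) with $t_0=0$ and $t_0=-\Delta$ gives

$$g(y)+4t(y)^2\le0\quad\text{for all }y\in\mathcal Q(K)\text{ with }|t(y)|\le\Delta/2.\tag{7}$$

The case $t(y)=0$ holds because $y\in K$.

We next show that $q:=g+4t^2$ is positive on $X$. This is clear outside $K$. For $y\in K\cap X$, let $\alpha:=a(y-x)\ge1$. By (3) we have $\|y-x\|\le2\alpha$, so (5) gives

$$t(y)\ge\alpha-\alpha/10-\Delta/4\ge7\alpha/8.$$

Hence $4t(y)^2>3\alpha\ge-g(y)$.

The quadratic part $Q+4p^2$ of $q$ is positive definite, because $Q(v)=p(v)=0$ and (5) imply $\|v\|=|a(v)|\le\|v\|/20$. So $q$ attains a minimum $\delta>0$ on $X$, and $q-\delta$ is valid. By (7), every point of $\mathcal Q(K)$ with $q\ge\delta$ has $|t|>\Delta/2$. Therefore

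$$x\in\overline{\operatorname{conv}}\big(K\cap\{|t|\ge\Delta/2\}\big).$$

Applying (6) with $t_0=-\Delta/2$ yields

$$\mu=-g(x)\ge\Delta^2-4t(x)^2\ge\tfrac34\Delta^2>\rho^2,$$

a contradiction. □

### 3.2 The later rounds

In this subsection we work under the assumptions of Theorem 2. We may assume $z_I>z_0$. Define

$$s(y):=\frac{z_I-c^Ty}{z_I-z_0}\qquad\text{and}\qquad r(y):=\sqrt{-g(y)}\quad\text{for }y\in K.$$

Then $s\le1$ on $K$ and $s\le0$ on $K\cap X$. We will show that $s\le\sigma r$ on $\mathcal Q^k(K)$ for a rapidly decreasing $\sigma$.

We first normalize $g$. The set $K$ has more than one point and contains no line, so it is not an affine subspace. Hence $g$ takes a negative value. At a minimizer $y^*$ of $c^Ty$ over $K$, the optimality conditions then show that $g(y^*)=0$ and that $\nabla g(y^*)$ is a negative multiple of $c$. After scaling $g$, we have $g(y)=Q(y-y^*)-(1-s(y))$, where $Q$ is the quadratic part of $g$. Equivalently,

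$$r(y)^2+Q(y-y^*)=1-s(y)\quad\text{for all }y\in K.\tag{8}$$

For $x\in K$, define the affine function $D_x(y):=-2g(x)-\nabla g(x)^T(y-x)$. Expanding $g$ at $x$ gives

$$D_x(y)=r(x)^2+r(y)^2+Q(y-x)\quad\text{for all }y\in K.\tag{9}$$

**Lemma 3** *If $x\in K$ and $s(x)>0$, then $D_x\ge s(x)^2/4$ on $K\cap X$.*

*Proof* Let $y\in K\cap X$. Apply the triangle inequality for the seminorm $(\xi,v)\mapsto\sqrt{\xi^2+Q(v)}$ to $(r(y),y-y^*)$ and $(r(x),x-y^*)$. By (8) and (9),

$$\sqrt{D_x(y)}\ge\sqrt{1-s(y)}-\sqrt{1-s(x)}\ge1-\sqrt{1-s(x)}\ge s(x)/2.\qquad\square$$

**Corollary 1** *We have $s\le(4/\rho)\,r$ on $\mathcal Q^2(K)$.*

*Proof* Let $x\in\mathcal Q^2(K)$. We may assume $s(x)>4r(x)$. The quadratic $16g/s(x)^2$ has the form required in Proposition 1, with

$$a(v)=-\frac{8\,\nabla g(x)^Tv}{s(x)^2}\quad\text{and}\quad\mu=\frac{16\,r(x)^2}{s(x)^2}.$$

The definiteness condition holds because $K$ contains no line. For $y\in K\cap X$, Lemma 3 gives

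$$a(y-x)=8\,\frac{D_x(y)-2r(x)^2}{s(x)^2}\ge1.$$

Hence $\mu\ge\rho^2$, which is the claim. □

All remaining cuts in the proof have the following form.

**Lemma 4** *Let $S\subseteq K$ be closed and convex, and assume $s\le\sigma r$ on $S$ for some $\sigma>0$. Let $M$ be an affine function with $M\ge0$ on $S$ and $M\ge r$ on $K\cap X$. Then $s\le\sigma M$ on $\mathcal Q(S)$.*

*Proof* The quadratic $q:=g+M^2$ is positive outside $K$ and non-negative on $K\cap X$, so it is valid. On $S\cap\{q\ge0\}$ we have $M\ge r\ge s/\sigma$. The linear inequality $s\le\sigma M$ passes to the closed convex hull. □

*Remark 1* Lemma 4 is an aggregation in the sense of [17, 21]. Where $s\ge0$, its hypothesis reads $g+s^2/\sigma^2\le0$. Adding $-q\le0$ gives $s^2/\sigma^2-M^2\le0$, whose homogenization has at most one negative eigenvalue. The condition $M\ge0$ selects one of its convex branches.

**Proposition 2** *Let $S\subseteq K$ be closed and convex, and assume $s\le\sigma r$ on $S$ for some $\sigma>0$. Then*

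$$s\le\min\{2\sqrt\sigma,\ \sigma/2\}\;r\quad\text{on }\mathcal Q(S).$$

*Proof* Let $x\in\mathcal Q(S)$. We may assume $s(x)>0$, and then $r(x)>0$.

First take $M:=2D_x/s(x)$, which is non-negative on $K$. On $K\cap X$ we have $D_x\ge r^2$ by (9) and $D_x\ge s(x)^2/4$ by Lemma 3. The geometric mean of these bounds gives $M\ge r$ there. Lemma 4 yields

$$s(x)\le\sigma M(x)=4\sigma r(x)^2/s(x),$$

that is, $s(x)\le2\sqrt\sigma\,r(x)$.

Next take $M:=D_x/(2r(x))-s/\sigma$. By (9) we have $D_x/(2r(x))\ge r$ on $K$. Hence $M\ge0$ on $S$ and $M\ge r$ on $K\cap X$. Lemma 4 yields

$$s(x)\le\sigma M(x)=\sigma r(x)-s(x),$$

that is, $s(x)\le\sigma r(x)/2$. □

*Proof of Theorem 2* By Corollary 1, after two rounds we have $s\le\sigma r$ with $\sigma/4=1/\rho\le(2n)^{19}$.

The first bound of Proposition 2 replaces $\sigma/4$ by its square root in each round. After $j:=\lceil\log_2(19\log_2(2n))\rceil$ further rounds we can therefore take $\sigma=8$.

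The second bound then halves $\sigma$ in each round. For $k\ge j+2$ we obtain $s\le2^{5+j-k}\,r$ on $\mathcal Q^k(K)$. By (8), $r\le1$ wherever $s\ge0$. Thus

$$\frac{z_I-z_k}{z_I-z_0}\le2^{5+j-k}.$$

For $k<j+2$ this holds trivially. The result follows from $2^j\le38\log_2(2n)$. □

### 3.3 Mixed integer hulls of ellipsoids

When $g$ is strictly convex we call $K$ an ellipsoid. If it contains a point of $X$, Theorem 2 applies to all objectives at once. Comparing support functions gives the following statement.

**Corollary 2** *Let $K$ be an ellipsoid with $K\cap X\ne\emptyset$, and let $\varepsilon\in(0,1)$. If $k\ge\log_2\log_2(2n)+\log_2(1/\varepsilon)+11$, then*

$$\mathcal Q^k(K)\subseteq(1-\varepsilon)\operatorname{conv}(K\cap X)+\varepsilon K.$$

For an integral objective, one split cut removes any gap smaller than one.

**Corollary 3** *Under the assumptions of Theorem 2, let $c\in\mathbb Z^n\times\{0\}$ and $z_I>z_0$. Then $z_k=z_I$ for every $k\ge1$ with*

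$$k>\log_2\log_2(2n)+\log_2(z_I-z_0)+12.$$

*Proof* Theorem 2 gives $z_{k-1}>z_I-1$. Now use the valid quadratic $(c^Ty-z_I)(c^Ty-z_I+1)$. □

With continuous variables, the mixed integer hull of an ellipsoid is usually not a polytope. It is still reached in finitely many rounds.

**Theorem 3** *Let $K$ be an ellipsoid whose projection onto the integer variables has Euclidean diameter at most $R$, where $R\ge1$. Then $\mathcal Q^k(K)=\operatorname{conv}(K\cap X)$ for every*

$$k\ge n\log_2R+\log_2\log_2(2n)+14.$$

*Proof* If $K\cap X=\emptyset$, then $g-\delta$ is valid for some $\delta>0$, and $\mathcal Q(K)=\emptyset$. So assume $K\cap X\ne\emptyset$.

Write $y=(u,w)\in\mathbb R^n\times\mathbb R^d$. After completing the square, an affine bijection that fixes $u$ brings $g$ to the form $g_0(u)+\|w\|_2^2$. This bijection preserves $X$. Let

$$V:=\mathbb Z^n\cap\{g_0\le0\}\quad\text{and}\quad P:=\operatorname{conv}(V).$$

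The polytope $P$ is described by finitely many supporting inequalities whose normals are generalized cross products of $n-1$ vectors. Each of these vectors is a difference of points of $V$ or a unit coordinate vector. By Hadamard's inequality, the normals are integer vectors of length at most $R^{n-1}$. The corresponding integrality gaps are thus at most $R^n$, and Corollary 3 gives

$$\mathcal Q^{k-1}(K)\subseteq P\times\mathbb R^d.$$

Let $M$ be an affine function of $u$ with $M\ge\sqrt{-g_0}$ on $V$. Then $M\ge0$ on $P$, and $q:=g_0+M^2$ is valid. On $\mathcal Q^{k-1}(K)\cap\{q\ge0\}$ we have $\|w\|_2\le\sqrt{-g_0(u)}\le M(u)$. Hence $\|w\|_2\le M(u)$ on $\mathcal Q^k(K)$.

Fix $(u,w)\in\mathcal Q^k(K)$ and minimize $M(u)$ over all such $M$. Linear programming duality gives convex weights $(\lambda_v)_{v\in V}$ with

$$u=\sum_v\lambda_vv\quad\text{and}\quad\|w\|_2\le\sum_v\lambda_v\sqrt{-g_0(v)}.$$

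We can therefore write $w=\sum_v\lambda_vw_v$, where each $w_v$ is a multiple of $w$ with $\|w_v\|_2\le\sqrt{-g_0(v)}$. Each $(v,w_v)$ lies in $K\cap X$, so $(u,w)\in\operatorname{conv}(K\cap X)$. The reverse containment always holds. □

## 4 Lower bounds on the number of rounds

Both lower bounds use one pure integer example. As is customary for rank bounds [6, 7], we exhibit a sequence of sets that survive successive rounds.

### 4.1 The example

Let $n\ge2$ and $h:=\frac12\mathbf 1$. In this section we replace $X$ by the lattice

$$\Lambda:=\mathbb Z^n\cup(\mathbb Z^n+h).$$

A linear change of variables maps $\Lambda$ to $\mathbb Z^n$, so this does not change the class of problems.

*Example 1* We minimize $\mathbf 1^Ty$ over the points of $\Lambda$ in

$$K_n:=\{y\in\mathbb R^n\,:\,\|y-h\|_2^2\le(n-1)/4\}.$$

This ball narrowly misses the vertices of the unit cube and contains no point of $\mathbb Z^n$. Its lattice points are $h+v$ with $v\in\mathbb Z^n$ and $\|v\|_2^2\le(n-1)/4$. Since $\mathbf 1^Tv\ge-\|v\|_2^2$ for integer $v$, we have

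$$\frac{n+1}4\le z_I\le\frac n2\qquad\text{and}\qquad z_0=\frac{n-\sqrt{n(n-1)}}2\in\Big[0,\frac12\Big].\tag{10}$$

### 4.2 Quadratic lattice-free cuts

For $\eta\in(0,1/2)$ and an integer $R\ge0$, define the polytope

$$B(\eta,R):=[\eta,1-\eta]^n+\{w:\|w\|_1\le R\}.$$

The idea of the next proposition is as follows. A valid quadratic that removes a deep cap from such a polytope must nearly vanish at typical cube vertices near that cap. By extrapolation, it is then negative at the center of the cube, which is a point of $\Lambda$.

**Proposition 3** *Let $\eta=2^{-j}$ for an integer $j\ge10$, and let $R\ge0$ be an integer. Then*

$$B(\eta,R)\subseteq\mathcal Q\big(B(\eta^4,R+\eta^{-5})\big).$$

*Proof* Let $R':=\eta^{-5}$ and $B:=B(\eta^4,R')$. The $\ell_1$-ball of radius $R$ has integer vertices, and $\mathcal Q$ commutes with integer translations. So it suffices to prove $[\eta,1-\eta]^n\subseteq\mathcal Q(B)$.

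Suppose a point $x$ of this cube is cut off by a valid quadratic $q$. Then there is a vector $a$, possibly zero, such that $q<0$ on $\{y\in B:a^Ty\le a^Tx\}$. The reflections $y_i\mapsto1-y_i$ preserve $\Lambda$, $B$ and the cube, so we may assume $a\ge0$. Then $q<0$ on

$$Y:=\{y\in B\,:\,a^Ty\le\eta\|a\|_1\}.$$

By Lemma 1, we can scale $q$ so that $q(y)=Q(y-\bar y)-1$ with $Q\succeq0$ and $\operatorname{tr}(Q)\ge4$.

Choose $i$ with $a_i=\|a\|_\infty$, and let $w:=-R'e^i$. For $\tau\in[0,1]$, let $Z\in\{0,1\}^n$ be the random rounding of $\tau\mathbf 1$, and set

$$F(\tau):=\mathbb E\,q(Z+w)=q(\tau\mathbf 1+w)+\tau(1-\tau)\operatorname{tr}(Q).$$

This polynomial has degree at most two and is non-negative on $[0,1]$. Since $h+w\in\Lambda$,

$$F(1/2)\ge1.\tag{11}$$

Now fix $\tau\in[\eta/4,\eta/2]$ and let $y_\lambda:=\tau\mathbf 1+\lambda(Z-\tau\mathbf 1)+w$. We have $y_0\in Y$. If also $y_\lambda\in Y$ for some $\lambda\in(0,1)$, the triangle inequality for $\sqrt Q$ gives $\sqrt{Q(y_1-\bar y)}\le(2-\lambda)/\lambda$. That is,

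$$q(Z+w)\le4(1-\lambda)/\lambda^2.\tag{12}$$

We apply (12) twice. For $\lambda=\eta/2$, all coordinates of $y_\lambda-w$ lie in $[\eta^4,\eta]$. So $y_\lambda\in Y$ for every outcome, and always $q(Z+w)\le16/\eta^2$.

For $\lambda=1-4\eta^3$, all coordinates of $y_\lambda-w$ lie in $[\eta^4,1-\eta^4]$. So $y_\lambda\in Y$ whenever

$$a^T(Z-\tau\mathbf 1)\le\tfrac\eta2\|a\|_1+R'\|a\|_\infty,\tag{13}$$

and in that case $q(Z+w)\le17\eta^3$.

The left side of (13) has mean zero and variance at most $\frac\eta2\|a\|_1\|a\|_\infty$. The square of the right side is at least $2\eta R'\|a\|_1\|a\|_\infty$. By Chebyshev's inequality, (13) fails with probability at most $1/(4R')$, and it never fails if $a=0$. Consequently

$$F(\tau)\le17\eta^3+\frac{16}{\eta^2}\cdot\frac{\eta^5}4=21\eta^3\quad\text{for all }\tau\in[\eta/4,\eta/2].$$

Interpolate $F$ at $\eta/4$, $3\eta/8$ and $\eta/2$. At $\tau=1/2$, the middle Lagrange polynomial is negative and the other two lie in $[0,8/\eta^2]$. Hence $F(1/2)\le336\,\eta<1$, which contradicts (11). □

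**Theorem 4** *In Example 1, if $0\le k\le\frac12\log_2\log_2n-3$, then*

$$z_k-z_0\le\frac{z_I-z_0}{256}.$$

*Proof* Let $\eta_j:=2^{-10\cdot4^j}$ and $R:=\sum_{j<k}\eta_j^{-5}\le\eta_k^{-2}$. Iterating Proposition 3 gives

$$B(\eta_0,0)\subseteq\mathcal Q^k\big(B(\eta_k,R)\big).$$

The assumption on $k$ implies $n\ge\eta_k^{-6}$. So every $y\in B(\eta_k,R)$ satisfies

$$\|y-h\|_2^2\le n\big(\tfrac12-\eta_k\big)^2+R+R^2\le\frac n4-\frac{n\eta_k}2+2\eta_k^{-4}\le\frac{n-1}4.$$

Thus $B(\eta_k,R)\subseteq K_n$, and $\eta_0\mathbf 1\in\mathcal Q^k(K_n)$. It follows that $z_k\le n/1024$. By (10),

$$\frac{z_k-z_0}{z_I-z_0}\le\frac{z_k}{z_I}\le\frac1{256}.\qquad\square$$

### 4.3 Comparison to polyhedral lattice-free cuts

For $m\ge2$, let

$$\mathcal P_m(S):=\bigcap_L\overline{\operatorname{conv}}\big(S\setminus\operatorname{int}(L)\big),$$

where $L$ ranges over all polyhedra with at most $m$ facets and no lattice point in their interior. Split cuts are included for every $m\ge2$.

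**Theorem 5** *In Example 1, the minimum $z_k^{(m)}$ of $\mathbf 1^Ty$ over $\mathcal P_m^k(K_n)$ satisfies*

$$z_k^{(m)}-z_0\le12\,k\sqrt{\frac{\ln m}n}\;(z_I-z_0).$$

*Proof* Let $\gamma:=\sqrt{(\ln m)/2}$. No polyhedron $L$ as above contains a closed ball of radius $\gamma$ in its interior. Otherwise, by (1), the random rounding of the center would reach or cross each facet with probability less than $1/m$. Some point of $\mathbb Z^n$ would then lie in $\operatorname{int}(L)$.

Suppose $S$ contains the closed ball of radius $2\gamma$ around a point $x$. If $L$ cut off $x$, then $\operatorname{int}(L)$ would contain a closed half of this ball, and hence a closed ball of radius $\gamma$. So $x\in\mathcal P_m(S)$.

It follows that $\mathcal P_m^k(K_n)$ contains the ball around $h$ whose radius is $2k\gamma$ less than that of $K_n$, as long as this radius is non-negative. It always contains $h$. In both cases

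$$z_k^{(m)}-z_0\le2k\gamma\sqrt n=k\sqrt{2n\ln m}.$$

Finally, (10) gives $z_I-z_0\ge(n-1)/4\ge n/8$. □

To close half of the gap in Example 1, quadratic cuts thus need $\Theta(\log\log n)$ rounds. Polyhedra with as many as $2^{\sqrt n}$ facets need $\Omega(n^{1/4})$ rounds.

### 4.4 Scope of the results

Our bounds measure the strength of the cuts and not the cost of finding them. A round uses every valid quadratic, and checking that a given quadratic is valid includes the closest vector problem.

Theorems 2 and 4 determine the coefficient of $\log_2\log_2n$ up to a factor of two. We do not know whether the term $\log_2(1/\varepsilon)$ is optimal, or whether the dependence on $R$ in Theorem 3 can be removed.

Finally, the upper bounds concern one convex quadratic inequality. They do not cover additional constraints, or the cones and hyperboloids that are also treated in [17]. For these, the quadratic part of $g$ is indefinite and the proof of Proposition 1 does not apply.

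## References

1. Averkov, G., Basu, A., Paat, J.: Approximation of corner polyhedra with families of intersection cuts. SIAM Journal on Optimization **28**, 904–929 (2018)
2. Balas, E.: Intersection cuts – a new type of cutting planes for integer programming. Operations Research **19**, 19–39 (1971)
3. Buchheim, C., Caprara, A., Lodi, A.: An effective branch-and-bound algorithm for convex quadratic integer programming. Mathematical Programming **135**, 369–395 (2012)
4. Burer, S., Kılınç-Karzan, F.: How to convexify the intersection of a second order cone and a nonconvex quadratic. Mathematical Programming **162**, 393–429 (2017)
5. Burer, S., Letchford, A.N.: Unbounded convex sets for non-convex mixed-integer quadratic programming. Mathematical Programming **143**, 231–256 (2014)
6. Chvátal, V., Cook, W., Hartmann, M.: On cutting-plane proofs in combinatorial optimization. Linear Algebra and its Applications **114/115**, 455–499 (1989)
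7. Cook, W.J., Kannan, R., Schrijver, A.: Chvátal closures for mixed integer programming problems. Mathematical Programming **47**, 155–174 (1990)
8. Cornuéjols, G., Patil, V.: A hereditary property of cutting plane procedures. arXiv:2609.02038 (2026)
9. Dadush, D., Dey, S.S., Vielma, J.P.: The split closure of a strictly convex body. Operations Research Letters **39**, 121–126 (2011)
10. Del Pia, A., Weismantel, R.: On convergence in mixed integer programming. Mathematical Programming **135**, 397–412 (2012)
11. Dey, S.S., Vielma, J.P.: The Chvátal-Gomory closure of an ellipsoid is a polyhedron. In: IPCO, *LNCS*, vol. 6080, 327–340. Springer (2010)
12. Eisenbrand, F., Schulz, A.S.: Bounds on the Chvátal rank of polytopes in the 0/1-cube. Combinatorica **23**, 245–261 (2003)
13. Erdahl, R.: A cone of inhomogeneous second-order polynomials. Discrete & Computational Geometry **8**, 387–416 (1992)
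14. Håstad, J.: Dual vectors and lower bounds for the nearest lattice point problem. Combinatorica **8**, 75–81 (1988)
15. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**, 13–30 (1963)
16. Modaresi, S., Kılınç, M.R., Vielma, J.P.: Intersection cuts for nonlinear integer programming: Convexification techniques for structured sets. Mathematical Programming **155**, 575–611 (2016)
17. Modaresi, S., Vielma, J.P.: Convex hull of two quadratic or a conic quadratic and a quadratic inequality. Mathematical Programming **164**, 383–409 (2017)
18. Owen, J.H., Mehrotra, S.: A disjunctive cutting plane procedure for general mixed-integer linear programs. Mathematical Programming **89**, 437–448 (2001)
19. Schrijver, A.: On cutting planes. Annals of Discrete Mathematics **9**, 291–296 (1980)
20. Wei, L., Xu, T., Yu, K.: On the Chvátal-Gomory closure of integer quadratic programs. arXiv:2610.34053 (2026)
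21. Yıldıran, U.: Convex hull of two quadratic constraints is an LMI set. IMA Journal of Mathematical Control and Information **26**, 417–450 (2009)
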